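# On Chavent's uniqueness theorem for local minima of small value in nonlinear least-squares problems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ map a set $C$ into a pre-Hilbert space, and let any two distinct points of $C$ be joined by a chosen path whose image is non-constant and of class $C^2$. Chavent (1988) defined from these paths a number $\gamma$ and showed that, when $\gamma>0$, the function $\|\phi(x)-z\|$ has at most one local minimum with value smaller than $\gamma$. We prove this theorem, with the same $\gamma$, in a few lines, from the concavity of one scalar function. The argument shows directly that such a local minimum is the unique global minimum. It also covers the other forms of Chavent's condition and leads to a uniqueness threshold which is never smaller than $\gamma$.

## 1. Introduction

The data of this paper are

- $E$, a normed vector space, and $C$, a subset of $E$;
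- $F$, a real pre-Hilbert space, and $z$, a point of $F$;
- $\phi$, a mapping from $C$ to $F$.

The associated least-squares problem is

$$\text{minimise } J(x)=\|\phi(x)-z\| \text{ over } x\in C. \tag{1.1}$$

Local minima are taken relative to $C$. They need not be strict, and they may lie on $\partial C$. Chavent (1988) found a level $\gamma$, independent of $z$, below which $J$ cannot have two local minima. Our purpose is to simplify the proof of this result.

*What has to be proved?* A *strategy* $S$ assigns to each ordered pair $(x,y)$ of distinct points of $C$ a continuous path $s:[\theta_0,\theta_1]\to C$ from $x$ to $y$, such that $\phi\circ s$ is non-constant and of class $C^2$. On each path put $v=(\phi\circ s)'$ and $a=(\phi\circ s)''$, and define $g$ by

$$-g''=\|a\|,\qquad g(\theta_0)=g(\theta_1)=0. \tag{1.2}$$

With the convention $\inf\emptyset=+\infty$, let

$$\gamma=\inf_{x\ne y}\ \inf_{\theta:\,a(\theta)\neq0}\left(\frac{\|v(\theta)\|^2}{\|a(\theta)\|}-g(\theta)\right). \tag{1.3}$$

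The main theorem of Chavent (1988, proposition 3) is the assertion

$$\text{if }\gamma>0,\text{ then }J\text{ has at most one local minimum with value smaller than }\gamma. \tag{1.4}$$

(The display defining $\gamma$ is missing from our copy of that paper. Formula (1.3) is restated from its proposition 2 and its formulas (4.5) and (5.17).)

Chavent takes $C$ closed and both $\phi$ and $s$ of class $C^2$, which we shall not need. His proviso $\mathrm d(z,\phi(C))<\gamma$ holds automatically if $J$ takes a value below $\gamma$. Constant image paths are implicitly excluded in his statement too: on them his quotient is $0/0$ everywhere, and uniqueness fails for constant $\phi$.

**Example 1** (Chavent's benchmark). Let $C=[0,X]$, $\phi(x)=(\cos x,\sin x)$ and $s(\theta)=x+\theta(y-x)$ on $[0,1]$. Then $\|v\|^2=\|a\|=(y-x)^2$ and $g=\frac12(y-x)^2\theta(1-\theta)$. Hence $\gamma=1-X^2/8$, which is positive for $X<2\sqrt2$.

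*What is simplified?* The original proof studies $f=\|\phi\circ s-z\|^2$ in three stages.

1. The path is cut so that the residual norms at its ends are equal, and a case distinction produces a point where $f''\le0$.
2. The nonlinear differential inequality $f''\ge f'^2/(2f)-2f^{1/2}\|a\|$ is derived and converted into the convexity of $f^{1/2}-g$. This divides by $f$, so zeros of the residual call for an additional argument.
3. To return to $\gamma$, the function $g$ of the shortened path has to be compared with that of the whole path.

We need none of these stages. The residual enters $f''$ only through its scalar product with the acceleration. We therefore freeze the acceleration at one point and estimate this scalar product, which is linear in the residual.

*What is owed to earlier work?* The function $g$, and the plan of using it to control the sign of $f''$, come from Chavent (1988). That paper credits Spiess (1969) with a criterion for open convex sets, and Chavent (1983) with the special case in §3.1 below. Testing a vector-valued function against a fixed vector is the usual way of proving mean value inequalities. Our estimate (2.2) is a form of the classical error bound for linear interpolation.

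Chavent (1991a, 1991b, 2009) went on to build a theory of quasi-convex and strictly quasi-convex sets. In nonlinear regression, Demidenko (2000) related the radius of curvature to the level below which the sum of squares is locally convex. The full texts of these later works were not available to us. Our comparison is with the 1988 proof, which is the simplest earlier proof of (1.4) that we know.

The whole proof is in §2. The later sections contain consequences and complements.

## 2. Why a local minimum with value smaller than $\gamma$ is the unique global minimum

Let $x$ be a local minimum with $d=J(x)<\gamma$, and suppose that $J(y)\le d$ for some $y\neq x$. On the path $s=S(x,y)$ put $r=\phi\circ s-z$ and $f=\|r\|^2$.

Fix $\tau\in[\theta_0,\theta_1]$. The function

$$h(\theta)=\langle r(\theta),a(\tau)\rangle+g(\theta)\,\|a(\tau)\| \tag{2.1}$$

is concave, since $h''(\theta)=\langle a(\theta),a(\tau)\rangle-\|a(\theta)\|\,\|a(\tau)\|\le0$. At both ends of the interval we have $\|r\|\le d$ and $g=0$, so $h\ge-d\,\|a(\tau)\|$ there. By concavity the same holds at $\tau$, that is,

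$$\langle r(\tau),a(\tau)\rangle\ge-\big(d+g(\tau)\big)\|a(\tau)\|. \tag{2.2}$$

As $\tau$ is arbitrary, we have along the whole path

$$\tfrac12f''=\|v\|^2+\langle r,a\rangle\ \ge\ \|v\|^2-(d+g)\|a\|. \tag{2.3}$$

Where $a\ne0$, the right-hand side is positive because $d<\gamma$. Where $a=0$, it equals $\|v\|^2$. Thus $f''\ge0$, and $f''\not\equiv0$ because $v\not\equiv0$. Moreover $f'(\theta_0)\ge0$, since $x$ is a local minimum. Hence $f(\theta_1)>f(\theta_0)$, which contradicts $J(y)\le J(x)$. This establishes (1.4) in the following form.

**Proposition 1.** *Let $S$ be a strategy for which the number $\gamma$ in (1.3) is positive, and let $z\in F$. If $x$ is a local minimum of $J$ with $J(x)<\gamma$, then $J(y)>J(x)$ for every other $y\in C$. In particular, $J$ has at most one local minimum with value smaller than $\gamma$.*

## 3. The other forms of the sufficient condition

The function $h$ remains concave, with the same lower bound at the ends, if $g$ is any $C^2$ function such that

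$$-g''\ge\|a\|,\qquad g(\theta_0)\ge0,\qquad g(\theta_1)\ge0. \tag{3.1}$$

So proposition 1 holds with any such choice of $g$ on each path. The variants in Chavent (1988) now follow by choosing $g$.

### 3.1. What do uniform bounds on the derivatives give?

Let $C$ be convex and $\phi$ of class $C^2$. Suppose that, for some $\alpha,\beta>0$,

$$\|\phi'(x)e\|\ge\alpha\|e\|,\qquad\|\phi''(x)(e,e)\|\le\beta\|e\|^2\qquad(x\in C,\ e\in E). \tag{3.2}$$

On $[0,1]$ take $s(\theta)=x+\theta(y-x)$ and $g(\theta)=\frac12\beta\|y-x\|^2\theta(1-\theta)$. Then (3.1) holds, $g\le\frac18\beta(\operatorname{diam}C)^2$, and $\|v\|^2/\|a\|\ge\alpha^2/\beta$ wherever $a\neq0$. We recover Chavent's proposition 4.

**Proposition 2.** *Let $C$ be convex, let $\phi$ be $C^2$ and satisfy (3.2), and let $\beta\operatorname{diam}C<2\sqrt2\,\alpha$. Then the conclusion of proposition 1 holds with $\gamma$ replaced by $\alpha^2/\beta-\frac18\beta(\operatorname{diam}C)^2$.*

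### 3.2. When is it enough to join boundary points?

Suppose that any two distinct points of $C$ lie on a path with ends in $\partial C$ along which $v$ does not vanish. Join them by the piece of that path between them, reversed if necessary, and keep the function $g$ of the whole path. This function is concave and vanishes at the ends of the whole path, so it is non-negative and its restriction satisfies (3.1). We obtain the following statement.

**Proposition 3.** *Let a family of continuous paths in $C$ have ends in $\partial C$ and $C^2$ images with nowhere vanishing velocity. Suppose that any two distinct points of $C$ lie on one of these paths. Then proposition 1 holds with the outer infimum in (1.3) taken over this family only.*

The covering assumption is implicit in §5.2 of Chavent (1988). It holds, for example, for the segments joining boundary points of a closed bounded convex set. When $\theta$ is arc length on the image path, $\|v\|^2/\|a\|$ is the radius of curvature $\rho$, and the condition takes its geometric form $\inf(\rho-g)>0$.

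Chavent's conditions (4.5) and (6.3) replace $g$ by an upper bound, which can only lower the threshold. In the first the bound is $\max g$. In the second the interval is $[0,1]$ and the bound is $\|a\|_{L^2}/(2\pi)$. It is valid because, by the Cauchy–Schwarz inequality,

$$g(\theta)=\int_0^1\big(\min(\theta,t)-\theta t\big)\|a(t)\|\,dt\le\frac{\theta(1-\theta)}{\sqrt3}\|a\|_{L^2}\le\frac{\|a\|_{L^2}}{2\pi}.$$

## 4. Can the theorem be improved?

### 4.1. Can the threshold be raised?

An affine change of parameter does not alter (1.3), so let all paths be defined on $[0,1]$. Put $\Delta=\phi(y)-\phi(x)$ and

$$\tilde\gamma=\inf_{x\neq y}\frac{\|\Delta\|^2}{\int_0^1\|a\|\,d\theta}. \tag{4.1}$$

If $a\equiv0$, then $\Delta\neq0$ and the quotient is read as $+\infty$. Comparing a squared chord with a second-order quantity is in the spirit of the characterisation of reach by Federer (1959).

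Let $\ell(\theta)=(1-\theta)r(0)+\theta r(1)$. If $x\ne y$ were local minima with values at most $d<\tilde\gamma$, then integrating $\langle\ell,v\rangle'$ would give the contradiction

$$0\ge\tfrac12\big(f'(1)-f'(0)\big)=\|\Delta\|^2+\int_0^1\langle\ell,a\rangle\,d\theta\ge\|\Delta\|^2-d\int_0^1\|a\|\,d\theta>0.$$

To compare $\tilde\gamma$ with $\gamma$, note that $w=r-\ell$ vanishes at both ends and satisfies $w''=a$. The proof of (2.2), with $w$ in place of $r$ and $d=0$, gives $\langle w,a\rangle\ge-g\|a\|$. Since $w'=v-\Delta$, an integration by parts yields, on every path with $a\not\equiv0$,

$$\|\Delta\|^2=\int_0^1\big(\|v\|^2+\langle w,a\rangle\big)\,d\theta\ge\int_0^1\big(\|v\|^2-g\|a\|\big)\,d\theta\ge\gamma\int_0^1\|a\|\,d\theta.$$

**Proposition 4.** *For every strategy, parametrised on $[0,1]$, one has $\tilde\gamma\ge\gamma$. For every $z\in F$, the function $J$ has at most one local minimum with value smaller than $\tilde\gamma$.*

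In example 1 with $X<2\pi$, the same paths give $\tilde\gamma=4\sin^2(X/2)/X^2>0$. This covers the whole range of $X$ for which $\phi$ is injective, whereas $\gamma>0$ required $X<2\sqrt2$.

### 4.2. Can the restriction on the value be dropped?

It cannot, even when $z\in\phi(C)$.

**Example 2.** Identify $F=\mathbb R^2$ with $\mathbb C$, and let

$$C=[-\pi,\pi],\qquad\phi(u)=\int_0^ue^{-t^2/2}e^{it}\,dt.$$

Parametrise the whole curve by arc length, so that $d\theta=e^{-u^2/2}du$. Then $v=e^{iu}$ and $\|a\|=e^{u^2/2}$. The function $g=e^{-u^2/2}-e^{-\pi^2/2}$ satisfies $dg/d\theta=-u$, and hence (1.2). Therefore proposition 3 applies, with the positive threshold $e^{-\pi^2/2}$.

Now take $z=\phi(-\pi)$, so that $-\pi$ is a global minimum. The number

$$I=\phi(\pi)-z=2\int_0^\pi e^{-t^2/2}\cos t\,dt$$

is positive, as one sees by pairing $t$ with $\pi-t$. Thus $(J^2)'(\pi)=-2Ie^{-\pi^2/2}<0$, and the endpoint $\pi$ is a second local minimum, with value $I>0$.

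In particular, Chavent's theorem is not a special case of any criterion that excludes all non-global local minima for data near $\phi(C)$.

## 5. Conclusion

For paths with non-constant $C^2$ images, the uniqueness of a local minimum with value below $\gamma$ follows from the concavity of the function (2.1). The proof uses only the Cauchy–Schwarz inequality and the sign of second derivatives on an interval. The forms of the condition for convex sets and for covering families of boundary-to-boundary paths correspond to different choices of $g$. Integrating the same estimate shows that the uniqueness threshold (4.1), in which $g$ no longer appears, is at least $\gamma$.

## References

Chavent G 1983 Local stability of the output least square parameter estimation technique *Mat. Apl. Comput.* **2** 3–22

Chavent G 1988 On the uniqueness of local minima for general abstract nonlinear least-squares problems *Inverse Problems* **4**, doi:10.1088/0266-5611/4/2/007

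Chavent G 1991a Quasi-convex sets and size × curvature condition, application to nonlinear inversion *Appl. Math. Optim.* **24** 129–169

Chavent G 1991b New size × curvature conditions for strict quasiconvexity of sets *SIAM J. Control Optim.* **29** 1348–1372

Chavent G 2009 *Nonlinear Least Squares for Inverse Problems: Theoretical Foundations and Step-by-Step Guide for Applications* (Springer)

Demidenko E 2000 Is this the least squares estimate? *Biometrika* **87** 437–452

Federer H 1959 Curvature measures *Trans. Amer. Math. Soc.* **93** 418–491

Spiess J 1969 *Eindeutigkeitssätze bei der nichtlinearen Approximation in strikt-konvexen Räumen* Dissertation, Universität Hamburg
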